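# A quasi-polynomial approximation scheme for rectilinear clock trees with exactly prescribed delays

Claude

*Autonomous unpublished manuscript*

**Abstract** A clock tree has to deliver a prescribed delay to each of its $n$ sinks, using wires and delay elements that are shared along root-to-leaf paths. We consider choosing the tree, its placement and its delay elements together, in the obstacle-free rectilinear plane under the linear delay model. For every $0<\varepsilon\le 1$, a deterministic algorithm is presented that meets arbitrary feasible demands exactly, at a cost within a factor $1+\varepsilon$ of the minimum. It runs in time $\exp(2^{O(1/\varepsilon)}\log^{10}n)$ times a polynomial in the input length. The algorithm applies to Steiner arborescences in any fixed pointed, full-dimensional, rational polyhedral cone of $\mathbb R^3$. In particular, it is a quasi-polynomial approximation scheme for the rectilinear Steiner arborescence problem in the three-dimensional orthant. When the exact demands are replaced by individual delay windows, the clock tree problem is shown to have no polynomial-time approximation scheme unless P = NP.

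**Keywords** Weight allocation · Clock-tree · Prescribed skew · Steiner arborescence · Approximation scheme

## 1 Motivations

Clock skew scheduling speeds up a VLSI circuit by giving every register its own clock arrival time (Fishburn 1990). The clock tree must then realize those times with as little hardware as possible. Wimer (2016) modeled this as an allocation of weights (delay elements) to the nodes of a rooted tree, where the sum along each root-to-leaf path has to equal the demand of the leaf. He gave a linear-time optimal allocation for a given tree, and showed that the demands are best placed in sorted order at the leaves of a balanced binary tree.

On a chip, the leaves also have locations. Sinks with similar demands can share delay elements, nearby sinks can share wires, and the wires themselves add delay. The designer therefore has to choose the tree, its placement and its weights together. For a given topology this is a linear program (Oh et al. 1996). For a free topology and equal demands, constant-factor approximations are known (Charikar et al. 2004), with ratio 3 in the rectilinear plane (Zelikovsky and Măndoiu 2002). Arbitrary demands have been treated by heuristics (Chaturvedi and Hu 2005).

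With time as a third coordinate, the task becomes a Steiner arborescence problem in $\mathbb R^3$. In two dimensions, the rectilinear Steiner arborescence (RSA) problem is NP-hard (Shi and Su 2005). It has a 2-approximation (Rao et al. 1992) and polynomial-time approximation schemes (Lu and Ruan 2000; Zachariasen 2000). For three and more dimensions, Das et al. (2012) gave an $O(\log n)$-approximation, reported Zachariasen's remark that the planar scheme seems difficult to extend, and raised the question of a constant ratio. To our knowledge, theirs is the best published ratio in three dimensions. The difficulty is that a path may have no delay to spare, so it cannot be diverted through a portal as in Arora (1998), however close the portal is.

This paper gives a $(1+\varepsilon)$-approximation in quasi-polynomial time, both for rectilinear clock trees with exact demands under the linear delay model and for the RSA problem in the three-dimensional orthant. The two are cases of one problem (Sect. 2). The randomly shifted dissection is taken from Arora (1998), while the portals are replaced by a construction that preserves every delay. A point of the tree either lies close to one of a few straight lines issuing from a chosen ancestor, or has slack in all but one of its constraints. Points of the second kind can be served by a constant number of shared nodes per cube. The lines needed for the first kind are made cheap by a random threshold (Sects. 3, 4). Dynamic programming then finds the tree (Sect. 5). Finally, the clock tree problem becomes APX-hard when each sink has a window of admissible delays (Sect. 6).

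## 2 Weight allocation subject to sum constraints with wire delays

Let the clock source be at the origin of the plane. Let $n\ge2$ sinks have rational positions $p_i$, not necessarily distinct, and rational demands $\delta_i\ge\|p_i\|_1$. A *clock tree* is a rooted tree placed in the plane, with its root at the source and its leaves at the sinks. Every non-root node $v$ has a weight $w(v)\ge0$, and $d(v)$ denotes its rectilinear distance from its parent. With $P_i$ the set of non-root nodes on the path to leaf $i$, it is required that

$$\sum_{v\in P_i}\big(d(v)+w(v)\big)=\delta_i,\qquad 1\le i\le n. \tag{1}$$

The topology, the placement and the weights are chosen to minimize

$$\sum_v\big(d(v)+\beta\,w(v)\big). \tag{2}$$

The fixed rational number $\beta\in(0,1]$ is the price of a unit of inserted delay. For $\beta=1$ the delay is inserted by wire detours, and (2) is the total wire length. There are no obstacles or routing capacities.

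For example, let two sinks at $(4,1)$ and $(4,-1)$ have demands 7 and 9. Separate connections cost $10+6\beta$. A shared node at $(4,0)$ of weight 2, with a further weight 2 at the second leaf, costs $6+4\beta$.

The following problem is more general. Fix a rational polyhedral cone $\mathcal C\subset\mathbb R^3$ that has nonempty interior and contains no line, and a norm $c$ whose unit ball is a rational polytope. Write $y\preceq y'$ if $y'-y\in\mathcal C$. Given rational *terminals* $z_1,\dots,z_n\in\mathcal C$, an *arborescence* is a rooted tree whose nodes are placed at points of $\mathbb R^3$. Its root is at the origin, its leaves are the terminals, and $u\preceq v$ whenever $u$ is the parent of $v$. Such an edge costs $c(v-u)$. Let $\mathrm{OPT}$ be the minimum total cost. The minimum is attained, since by the triangle inequality $n$ internal nodes suffice.

To obtain (1)–(2), represent a node by its position $(x,y)$ and the delay $t$ accumulated up to it, including its own weight. Then $z_i=(p_i,\delta_i)$, and

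$$\mathcal C=\{|x|+|y|\le t\},\qquad c(x,y,t)=(1-\beta)(|x|+|y|)+\beta\max\{|t|,\,|x|+|y|\}.$$

The three-dimensional RSA problem is the case where $\mathcal C$ is the nonnegative orthant and $c=\|\cdot\|_1$. Both problems contain the planar RSA problem. For clock trees, take $\beta=1$ and sinks on the $x$-axis.

The instance is normalized as follows. All constants in $O(\cdot)$ depend only on $\mathcal C$ and $c$. As coordinates we take three independent rational linear forms from the interior of the dual cone. The extreme rays of $\mathcal C$ are then spanned by integer vectors $e_1,\dots,e_F$ with strictly positive entries. Hence all three coordinates increase along every nonzero edge. In Sects. 3–5, lengths and distances are measured by $\|\cdot\|_1$ in these coordinates.

Assume that $1/\varepsilon$ is an integer and that some terminal is nonzero. Let $D$ be the power of two with $n/\varepsilon\le D<2n/\varepsilon$, and scale the terminals so that their largest coordinate is $D/2$. Fix an optimal arborescence $T$, drawn with straight edges, and let $W$ be its length. Then

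$$\mathrm{OPT}=\Theta(W),\qquad D\le 2W,\qquad n\le2\varepsilon W. \tag{3}$$

## 3 Partitioning an optimal tree by light and heavy cells

Decompose $T$ into $n$ paths, called *strands*, by removing a longest root-to-leaf path and repeating this in each subtree that hangs from it by an edge.

Partition space into the half-open unit cubes $j+[0,1)^3$, $j\in\mathbb Z^3$. A *gate* is a point of $T$ at which a path from the root passes into a new unit cube. The root is also a gate. A non-root gate belongs to the strand along which it is reached, and the root belongs to the first strand. Let $L(g)$ be the length of the strand of $g$. By the choice of longest paths, every descendant of $g$ is within distance $L(g)$ of $g$.

A directed path of length $L$ contains at most $L+3$ gates. There are therefore $O(W+n)=O(W)$ gates.

Let $T_0$ be the arborescence on the gates and the terminals in which the parent of each non-root node is the last gate preceding it in $T$. Consecutive nodes of a strand are joined by a shortcut of that strand, and the edge to the first node of a strand costs $O(1)$. Thus

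$$c(T_0)\le \mathrm{OPT}+O(n). \tag{4}$$

Choose a shift $\omega\in\{0,\dots,D-1\}^3$ uniformly at random. The *top cell* $-\omega+[0,2D)^3$ contains $T$. Split it recursively into eight equal half-open cubes, down to unit cubes. The resulting *cells* form $H=\log_2D+2$ levels. Denote the side of a cell $Q$ by $\ell(Q)$ and its parent by $Q^+$. Notice that the gates and $T_0$ do not depend on $\omega$.

A gate *enters* $Q$ if it lies in $Q$ and its parent in $T_0$ does not. The root enters every cell containing it. Since coordinates increase along paths, a directed path has at most one gate entering $Q$. A non-root gate entering $Q$ lies on one of the three lower faces of $Q$. Consequently, for a non-root gate $g$,

$$\Pr[\,g\text{ enters a cell of side }\ell\,]\le 3/\ell. \tag{5}$$

Let $m(Q)$ be the number of gates entering $Q$, and define the *load* of $Q$ by

$$\varphi(Q)=\sum_{g\text{ enters }Q}\left(\min\Big\{1,\frac{L(g)}{\ell(Q)}\Big\}+\frac1H\right). \tag{6}$$

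Then $m(Q)/H\le\varphi(Q)\le2m(Q)$. The next lemma shows that summing the increases of the load saves a factor $H$ over summing the numbers of gates. We write $a_+=\max\{a,0\}$.

**Lemma 1** *The following bounds hold, where the second sum excludes the top cell:*

$$\mathbb E\sum_Q\ell(Q)\,m(Q)=O(HW),\qquad \mathbb E\sum_Q\ell(Q)\big(\varphi(Q)-\varphi(Q^+)\big)_+=O(W).$$

*Proof* By (5), a non-root gate contributes at most 3 per level to the first expectation. The root contributes at most $4D$ in total. This proves the first bound.

Call a gate *young at scale $\ell$* if it is within distance $6\ell$ of the start of its strand. Suppose that $g$ enters a cell $Q$ of side $\ell$ and is not young at that scale. Its strand then starts outside $Q^+$ and is longer than $2\ell$. So the strand has a gate entering $Q^+$, and for that gate the minimum in (6) equals 1. Different gates entering $Q$ belong to different strands. Therefore

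$$\ell\,\big(\varphi(Q)-\varphi(Q^+)\big)_+\le \frac{\ell\, m(Q)}H+\sum_{\substack{g\text{ enters }Q\\ g\text{ young}}}\min\{\ell,L(g)\}.$$

Summed over all cells, the first term has expectation $O(W)$. In the second term the root contributes at most $4D$. A strand of length $L$ has at most $\min\{L,6\ell\}+3$ young gates at scale $\ell$. By (5), the expected contribution of its non-root gates is at most

$$\sum_{\ell=1,2,4,\dots}\big(\min\{L,6\ell\}+3\big)\,\frac3\ell\,\min\{\ell,L\}
\le\sum_{\ell\le L}27\ell+3(L+3)\sum_{\ell>L}\frac L\ell=O(L+1).$$

Summation over the strands gives $O(W+n)=O(W)$. □

Set $\theta=\varepsilon/H$. Independently of $\omega$, draw a threshold $K$ from $[\theta^{-3},e^{1/\varepsilon}\theta^{-3}]$ with density $\varepsilon/K$. A cell is *heavy* if $\varphi(Q)>K$, and *light* otherwise. At most $HK$ gates enter a light cell. The top cell is light, since only the root enters it. A light cell with a heavy child is called a *base*.

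**Lemma 2** *The bases and the heavy cells satisfy*

$$\mathbb E\sum_{B\text{ base}}\ell(B)\,\varphi(B)=O(\varepsilon W),\qquad \mathbb E\sum_{Q\text{ heavy}}\ell(Q)=O(\theta^3HW).$$

*Proof* Fix $\omega$, a cell $B$ and a child $Q$ of $B$. For $K\ge\varphi(B)$, the density of $K$ multiplied by $\varphi(B)$ is at most $\varepsilon$. Hence

$$\varphi(B)\Pr\big[\varphi(B)\le K<\varphi(Q)\big]\le\varepsilon\big(\varphi(Q)-\varphi(B)\big)_+.$$

Multiply by $\ell(B)=2\ell(Q)$, sum over $Q$, and apply the second bound of Lemma 1. This proves the first claim. A heavy cell satisfies $1\le2\theta^3m(Q)$, so the second claim follows from the first bound of Lemma 1. □

## 4 Supplying the heavy cells from shared nodes

We now detach the gates of heavy cells from their parents and supply them from a few shared nodes. All new edges will lie in $\mathcal C$ and no terminal will move, so all demands are preserved.

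For a gate $g$, let $Q_g$ be the largest cell that it enters. Call $g$ *cut* if $Q_g$ is heavy. The root is not cut. The *base of a cut gate* $g$ is the smallest light cell $B_g$ containing $Q_g$. Its *anchor* $r(g)$ is the gate entering $B_g$ on the path from the root to $g$. Since $g$ does not enter $B_g$, the vector $g-r(g)\in\mathcal C$ is nonzero.

Divide each heavy cell $Q$ into half-open cubes of side $\theta\ell(Q)$. The at most $3\theta^{-2}$ of them that touch a lower face of $Q$ are its *tiles*. The cell $Q$ and its tiles are called *stations*, and $Q$ is their *home*. Stations with different homes are regarded as different.

The *route* of a cut gate $g$ is a sequence of stations. It starts with the tile of $Q_g$ containing $g$, continues with $Q_g$ and its successive ancestors, and ends with a child of $B_g$. The side at least doubles at each step. Let $G(S)$ be the set of cut gates whose route includes $S$. Routes that meet continue together, so the gates of $G(S)$ have a common base and, unless their routes end at $S$, a common next station.

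Describe $\mathcal C$ by one inequality $f\ge0$ per facet, scaled so that $|f(y)|\le\|y\|_\infty$. Fix a constant $A>0$ such that $A\,f(e_a+e_b)\ge2$ whenever $f(e_a+e_b)\ne0$. Two independent vectors span a plane, and the facets of a three-dimensional cone lie in distinct planes. Hence

$$\text{for } a\ne b,\text{ at most one facet has } f(e_a+e_b)=0. \tag{7}$$

For every cut gate, fix a representation

$$g-r(g)=\sum_{j=1}^F\alpha_j(g)\,e_j,\qquad\alpha_j(g)\ge0.$$

Let $a=a(g)$ and $b=b(g)$ be distinct indices of the largest and the second largest coefficient. Define

$$\kappa(g)=\alpha_b(g)/A,\qquad g[\sigma]=g-A\sigma(e_a+e_b).$$

The number $\kappa(g)$ measures how far $g$ can be moved back while remaining reachable from its anchor:

$$r(g)\preceq g[\sigma]\qquad\text{for }0\le\sigma\le\kappa(g). \tag{8}$$

Let $S$ be a station of side $s$. Every $g\in G(S)$ receives a *supplier* $\pi_S(g)$, which is a new node of one of two kinds.

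- **Hubs.** Group the gates with $\kappa(g)\ge s$ by the pair $(a,b)$, regardless of their anchors. In each group choose a representative $g^*$ minimizing the form $f$ of (7), or any representative if there is no such form. The supplier of the group is the *hub* $g^*[s]$.
- **Taps.** Group the gates with $\kappa(g)<s$ by their anchor $r$ and their index $a$. Let $\alpha$ be the least value of $\alpha_a(g)$ in a group. The supplier of the group is the *tap* $r+(\alpha-As)_+\,e_a$.

A station has at most $F^2$ hubs. As in the allocation of Wimer (2016), a shared node takes the smallest value among those it serves. By (7), a hub has to do so for at most one linear form.

**Lemma 3** *Let $S$ be a station of side $s$ and let $g\in G(S)$. Then $0<\|g-\pi_S(g)\|_1=O(s)$, and*

$$\pi_S(g)\preceq g[\sigma]\qquad\text{for }0\le\sigma\le\min\{s/2,\kappa(g)\}. \tag{9}$$

*Proof* Let $\pi_S(g)=g^*[s]$ be a hub. Then

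$$g[\sigma]-g^*[s]=(g-g^*)+A(s-\sigma)(e_a+e_b).$$

If $f(e_a+e_b)=0$, then $f$ is nonnegative on this vector by the choice of $g^*$. Every other facet form has value at least $-s+2(s-\sigma)\ge0$, because $\|g-g^*\|_\infty\le s$. This proves (9). For $\sigma=0$ the latter value is positive, so the vector is nonzero. Its length is $O(s)$.

Let $\pi_S(g)$ be a tap. Then

$$g[\sigma]-\pi_S(g)=\big(\alpha_a(g)-A\sigma-(\alpha-As)_+\big)e_a+A(\kappa(g)-\sigma)e_b+\sum_{j\ne a,b}\alpha_j(g)e_j.$$

We have $\alpha_a(g)-A\sigma\ge\alpha_b(g)-A\sigma\ge0$, and also $\alpha_a(g)-A\sigma\ge\alpha-As$. All coefficients are therefore nonnegative, which proves (9). For $\sigma=0$ the first coefficient is positive, since $\alpha_a(g)>0$.

Finally, every gate $g'$ of the group is within $O(s)$ of $r+\alpha_a(g')e_a$, because its other coefficients are less than $As$. All these gates lie in $S$. Hence $\alpha_a(g)-\alpha=O(s)$, and the distance bound follows. □

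Write $\pi(g)$ for the supplier of a cut gate $g$ at the first station of its route. A tree $T_1$ is obtained from $T_0$ by adding all hubs and taps and applying the following rules.

1. For each base $B$, anchor $r$ and index $a$, collect the corresponding taps from all stations whose gates have base $B$. They lie on the ray from $r$ in direction $e_a$. Join them into a path starting at $r$, in order of distance from $r$. This path is called a *ridge*.
2. The parent of a hub $g^*[s]$ is $\pi_{S'}(g^*)$, where $S'$ is the next station on the route of $g^*$. If there is no next station, its parent is $r(g^*)$.
3. The parent of every cut gate $g$ is changed to $\pi(g)$.
4. Every gate $g$ that enters no light cell is removed, and its remaining children are attached to $\pi(g)$. Such a gate is cut and is not an anchor.

Nodes having no terminal below them may be discarded afterwards.

**Lemma 4** *$T_1$ is an arborescence, and $\mathbb E\,c(T_1)\le(1+O(\varepsilon))\,\mathrm{OPT}$.*

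*Proof* The ridge edges lie in $\mathcal C$. The representative of a hub at a station of side $s$ has $\kappa(g^*)\ge s$, and the next station has side at least $2s$. So the edges of rule 2 lie in $\mathcal C$, by (9) or (8) with $\sigma=s$. The edges of rules 3 and 4 lie in $\mathcal C$ by (9) with $\sigma=0$.

Every non-root node has one parent. A directed cycle would consist of zero edges. It could not contain a gate, because the edge leading to a gate is nonzero, by Lemma 3 or by the definition of $T_0$. But following parents from a hub or a tap leads through later stations and earlier taps to a gate. Hence there is no cycle.

Three kinds of cost are added to (4).

*Ridges.* Consider a ridge with base $B$ and anchor $r$. Its last tap is $\preceq g$ for some descendant $g\in B$ of $r$ in $T$. Its length is therefore at most $\min\{L(r),3\ell(B)\}$. By (6), the ridges of $B$ have total length at most $3F\ell(B)\varphi(B)$. By Lemma 2, all ridges together have expected cost $O(\varepsilon W)$.

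*Hubs.* A heavy cell $Q$ is the home of $O(\theta^{-2})$ hubs. The edge leading to each has length $O(\ell(Q))$. This follows from Lemma 3, and at the end of a route from the fact that the anchor lies in $Q^+$. By Lemma 2, the expected cost is $O(\theta HW)=O(\varepsilon W)$.

*Redirected edges.* By Lemma 3, rules 3 and 4 add $O(\theta\ell(Q_g))$ for each edge of $T_0$ incident to a cut gate $g$. By (5), $\mathbb E\,\ell(Q_g)\le3H$ for every non-root gate. The tree $T_0$ has $O(W)$ edges and does not depend on the random choices. The expected cost is again $O(\theta HW)$.

The lemma follows from (3) and (4). □

## 5 Optimizing the tree subject to exact demands

Order the unit cubes of the top cell by a depth-first traversal of the cells. Every cell $Q$ then corresponds to an interval $J(Q)$ of this order. The order depends only on $\omega$.

An arborescence has *width at most $M$* if its internal nodes can be assigned intervals of unit cubes so that

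- (a) adjacent internal nodes have intersecting intervals;
- (b) the unit cube of every terminal belongs to the interval of its parent;
- (c) every unit cube belongs to at most $M$ intervals.

**Lemma 5** *For all $\omega$ and $K$, the tree $T_1$ has width at most $M=O(e^{1/\varepsilon}\varepsilon^{-5}H^9)$.*

*Proof* The home of a hub or a tap is the home of its station. Assign the intervals as follows.

- The root receives the whole order. Any other remaining gate receives $J(Q^+)$, where $Q$ is the largest light cell that it enters.
- A hub, or the first tap of a ridge, receives the interval of its home.
- Any other tap receives the smallest interval containing its own home and the home of the preceding tap.

Consider first the edges of rules 1 and 2. The interval of an anchor contains each base that it enters, and hence the homes of the hubs and taps attached to it. Consecutive stations have nested homes, and consecutive taps have intersecting intervals by definition. So (a) holds for these edges.

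The unit cube of a gate $g$ belongs to the interval of $g$ if $g$ remains, and to the interval of $\pi(g)$ if $g$ is cut. This gives (b), and it gives (a) for the edges leading to cut gates. Now let $g'$ be an uncut non-root gate with parent $g$ in $T_0$. Its interval is $J(Q_{g'}^+)$. Since $g'$ does not enter $Q_{g'}^+$, this interval contains the unit cube of $g$. This completes (a).

To prove (c), fix a unit cube $u$. A non-root gate whose interval contains $u$ enters a light child of one of the $H$ cells containing $u$. There are at most $8H^2K$ such gates. There are $O(H\theta^{-2})$ hubs whose home contains $u$.

The interval of a tap is contained in the interval of its base. So only bases containing $u$ matter, and these have at most $FH^2K$ ridges in total. We show that each ridge has $O(H^2\theta^{-2})$ taps whose intervals contain $u$.

Fix a ridge. It has at most one tap per station, and hence $O(\theta^{-2})$ taps with any given home. Thus $O(H\theta^{-2})$ of its taps have $u$ in their own home or in that of their predecessor. For any other tap whose interval contains $u$, these two homes lie on opposite sides of $u$. There are at most $7H$ maximal cells not containing $u$, and one of them contains exactly one of the two homes. It therefore suffices to prove that, for any cell $Z$, the property "the home is contained in $Z$" changes $O(H\theta^{-2})$ times along the ridge.

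The property "the tap lies in $Z$" changes at most twice, by convexity. Call a tap *misplaced* if exactly one of the two properties holds for it. Let a misplaced tap have a home of side $\ell$. By Lemma 3, it is within $O(\ell)$ of every point of its home. It is thus within $O(\ell)$ of a point inside $Z$ and of a point outside $Z$, and hence of one of the six planes bounding $Z$.

All coordinates of the ridge's direction are positive. So the line of the ridge meets that plane in a single point, and the tap and its home are within $O(\ell)$ of this point. This leaves $O(1)$ possible homes per level, and $O(H\theta^{-2})$ misplaced taps. Each accounts for at most two further changes, as required.

The width is therefore $O(H^4K\theta^{-2})$. Substituting $K\le e^{1/\varepsilon}\theta^{-3}$ and $\theta=\varepsilon/H$ gives the bound. □

The algorithm does not know $T$, its gates or the threshold. It only has to compete with all trees of small width.

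**Lemma 6** *Given $\omega$ and $M\ge1$, an arborescence can be computed whose cost exceeds that of every arborescence of width at most $M$ by at most $O(n)$. The time is $(n/\varepsilon)^{O(M)}$ times a polynomial in the input length.*

*Proof* Consider an arborescence of width at most $M$. Merge every non-root internal node having a single child into its parent, and unite their intervals. Neither the cost nor the width increases, and at most $n$ internal nodes remain.

Write each edge between internal nodes as a nonnegative combination of $e_1,\dots,e_F$. Round the coefficients down to multiples of $1/n$, and recompute the positions starting from the root. These edges stay in $\mathcal C$. Each internal node $v$ moves by $O(1)$ to a point $v'\preceq v$, so the edges to the unmoved terminals also stay in $\mathcal C$. The cost grows by $O(n)$. All internal nodes now lie in

$$\mathcal P=\big(\tfrac1n\mathbb Z\big)^3\cap[0,D)^3.$$

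Contract the zero edges between internal nodes, again uniting intervals.

Number the terminals in the order of their unit cubes, breaking ties arbitrarily. A *state* consists of an index $0\le i\le n$ and a multiset of at most $M$ *open* points of $\mathcal P$, each marked as fed or unfed. There are four moves.

- Open a point, at no cost. It is fed if it is the origin, and unfed otherwise.
- Feed an unfed open point $v$ from an open point $u\preceq v$, $u\ne v$, at cost $c(v-u)$.
- Attach $z_{i+1}$ to an open point $u\preceq z_{i+1}$ and increase $i$, at cost $c(z_{i+1}-u)$.
- Close a fed point, at no cost.

The algorithm computes a cheapest sequence of moves from $(0,\emptyset)$ to $(n,\emptyset)$. This is a shortest path problem on at most $(n+1)(2|\mathcal P|+1)^M=(n/\varepsilon)^{O(M)}$ states.

In any such sequence, every opened point other than the origin receives a parent with a smaller coordinate sum. Following parents therefore leads to a copy of the origin. Identifying these copies and discarding unused nodes gives an arborescence of no greater cost.

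Conversely, the rounded tree gives a sequence of moves of the same cost. Scan the unit cubes in order. At each cube, open the nodes whose intervals begin there, add the missing tree edges between open nodes, attach the terminals of the cube, and close the nodes whose intervals end there. Conditions (a)–(c) make all these moves legal. □

**Theorem 1** *Fix a rational polyhedral cone $\mathcal C\subset\mathbb R^3$ with nonempty interior that contains no line, and a norm $c$ whose unit ball is a rational polytope. Given $n\ge2$ rational terminals in $\mathcal C$ and $0<\varepsilon\le1$, an arborescence of cost at most $(1+\varepsilon)\mathrm{OPT}$ can be computed deterministically in time*

$$\exp\big(2^{O(1/\varepsilon)}\log^{10}n\big)$$

*times a polynomial in the input length. In particular, this holds for the RSA problem in the three-dimensional orthant. For every fixed rational $\beta\in(0,1]$, it also holds for minimizing (2) over all clock trees satisfying (1) exactly.*

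*Proof* Run the algorithm of Lemma 6 for each of the $D^3$ shifts, with $M$ as in Lemma 5, and return the cheapest result. By Lemma 4, some choice of $\omega$ and $K$ gives $c(T_1)\le(1+O(\varepsilon))\mathrm{OPT}$. For that shift, Lemmas 5 and 6 give a tree of cost at most $c(T_1)+O(n)$. By (3), this is $(1+O(\varepsilon))\mathrm{OPT}$. Replace $\varepsilon$ by a sufficiently small constant multiple of it. The time bound follows from $H=O(\log(n/\varepsilon))$. □

The same guarantee holds when only the differences $\delta_i-\delta_j$ are prescribed, so that the root may be anywhere on the time axis. Let $R$ be the largest of the numbers $\|p_i\|_1$ and $|\delta_i-\delta_j|$, and assume $R>0$. The optimum is $\Omega(R)$ and $O(nR)$, so the time of an optimal root is within $O(nR)$ of $\delta_1$. Moving it back to a multiple of $\varepsilon R$ costs at most $\varepsilon R$. It is therefore enough to try $O(n/\varepsilon)$ roots.

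## 6 Optimizing the tree subject to demand windows

Some design flows specify an interval of admissible arrival times for each sink (Held et al. 2003). In the *window problem*, the left-hand side of (1) must lie in a given closed interval, which may be a single point, and (2) is minimized. The following reduction is modeled on the hardness of joint replenishment with deadlines (Nonner and Souza 2009). It uses the theorem of Alimonti and Kann (2000) that, for some $\gamma>0$, approximating the minimum vertex cover of a cubic graph within a factor $1+\gamma$ is NP-hard.

**Theorem 2** *For every fixed rational $\beta\in(0,1]$ there is $\varepsilon_0>0$ such that approximating the window problem within a factor $1+\varepsilon_0$ is NP-hard.*

*Proof* Let $\Lambda\ge8$ be an integer constant, chosen at the end, and put $\varepsilon_0=\Lambda^{-2}$. Constants in $O(\cdot)$ do not depend on $\Lambda$. Take a cubic graph with vertices $1,\dots,N$, where $N\ge\Lambda^2$, and with edges numbered $1,\dots,q$, where $q=3N/2$. Its minimum vertex cover has size $\tau\ge N/2$. Set

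$$\eta=q^{-2},\qquad \xi=q^{-3},\qquad t_u(p)=u\Lambda+\|p\|_1\quad(0\le u\le N+1).$$

At the source, place one *trunk sink* with exact demand $j\xi$ for every multiple $j\xi\in[0,(N+1)\Lambda]$. For edge number $k$, with endpoints $u<v$, take the *row* of sites $p=(x,k\eta)$, where $x$ runs over the multiples of $\xi$ in $[1,2]$. At each site place three sinks, with windows

$$[t_0(p),t_u(p)],\qquad[t_u(p),t_v(p)],\qquad[t_v(p),t_{N+1}(p)].$$

We first construct a tree from a minimum vertex cover. A chain of delay elements at the source serves the trunk sinks. For each $u$ in the cover, and for $u=0$ and $u=N+1$, let a branch leave this chain at time $u\Lambda$ and run through $(1,0)$ to $(1,q\eta)$. For an edge with endpoints $u<v$, run two wires along its row. They start from branches $u$ and $N+1$ if $u$ is in the cover, and from branches $0$ and $v$ otherwise. All windows are met, so

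$$\mathrm{OPT}\le\beta(N+1)\Lambda+2q+\tau+3. \tag{10}$$

Now take any feasible tree of cost at most $(1+\varepsilon_0)\mathrm{OPT}$, drawn in $(x,y,t)$-space. The duration of a segment is at least its planar length. Its cost is at least its planar length, and at least $\beta$ times its duration.

Cut the tree into $O(\Lambda N/\eta)$ connected pieces, each of total duration less than $\eta$. This is done by repeatedly detaching, at a lowest possible point, a subtree of total duration between $\eta/4$ and $\eta/2$. Assign each sink to one piece containing it. The number of pieces multiplied by $\xi$ is $O(\Lambda)=O(N/\Lambda)$.

A piece with $j\ge1$ trunk sinks lies in $x<\eta$ and costs at least $\beta(j-1)\xi$. These pieces together cost at least $\beta(N+1)\Lambda-O(N/\Lambda)$. By (10), the cost $Y$ of the part of the tree in $x>\eta$ satisfies

$$Y\le2q+\tau+O(N/\Lambda). \tag{11}$$

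Let $U$ be the set of vertices $u$ for which some sink at some site $p$ has a delay differing from $t_u(p)$ by less than 1. Let $q'$ be the number of edges with no endpoint in $U$. At the sites of these edges select all three sinks, and at the other sites select the first and the third.

Selected sinks at one site have delays at least 1 apart, and different rows are at least $\eta$ apart. A piece with $j\ge1$ selected sinks therefore has them at distinct sites of one row. It lies in $x>1-\eta$ and costs at least $(j-1)\xi$. So the part of the tree in $x>1-\eta$ costs at least $2q+q'-O(N/\Lambda)$.

For each $u\in U$, take a sink witnessing its membership, and consider the last $\Lambda/2$ time units of the path to that sink. This subpath lies in the time interval $(u\Lambda-\Lambda/2,\,u\Lambda+4)$, and these intervals are disjoint for different $u$. If the subpath stays in $x>\eta$, it contributes at least $\beta\Lambda/2$ to $Y$. By (11), this happens for only $O(N/\Lambda)$ vertices. Each of the other subpaths crosses the strip $\eta<x<1-\eta$, at a cost of at least $1-2\eta$ inside the strip. Adding the costs in the strip and in $x>1-\eta$ gives

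$$Y\ge2q+q'+|U|-O(N/\Lambda). \tag{12}$$

Add to $U$ one endpoint of each uncovered edge. By (11) and (12), the resulting vertex cover has size at most $\tau+O(N/\Lambda)=(1+O(1/\Lambda))\tau$. For a sufficiently large constant $\Lambda$, this is at most $(1+\gamma)\tau$. □

## Conclusions

In the obstacle-free rectilinear plane with linear delays, the topology, placement and weights of a clock tree can be optimized together to within any fixed factor greater than one in quasi-polynomial time, with every demand met exactly. The same holds for the RSA problem in the three-dimensional orthant. Neither problem is therefore APX-hard unless NP has quasi-polynomial time algorithms, whereas the clock tree problem with individual windows is APX-hard.

The running time is far from practical, and whether a polynomial-time scheme exists remains open. Arborescences in dimension four and higher also remain open. There (7) fails, and a shared node may have to respect several tight constraints at once.
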